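# The Smallest Architectures for Projected Bellman Equations: (min,+) Hulls and a Converse for Averagers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a function approximator must be if the Projected Bellman Equation (PBE) is to have only accurate solutions whenever the optimal value function lies in a given class $\mathcal K$. The approximator and the rule that fits it are arbitrary. At discount factor $\alpha$, the least number of bits is the metric entropy, at a scale of order $1-\alpha$, of a hull of $\mathcal K$. This hull is the range of a $(\min,+)$ projection followed by a $(\max,+)$ projection, so these projections are optimal for every class. For convex symmetric classes we prove a converse to Gordon's theorem on averagers: any successful architecture of pseudo-dimension $k$ can be replaced, at a shorter horizon, by state aggregation with $k$ aggregate states. For affine value functions of $d$ binary variables, dimension $d+1$ suffices when $\alpha<1/2$, while for $\alpha>1/2$ every architecture needs dimension exponential in $d$. We also give two classes on which $(\min,+)$ bases provably outperform aggregation.

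## 1 Introduction

The optimal value function $J^*$ of a Markov Decision Process (MDP) with $n$ states and discount factor $\alpha$ is the fixed point of its Bellman operator $T$. When $n$ is large, Approximate Dynamic Programming (ADP) looks for $J^*$ in a small set $\mathcal V\subset\mathbb R^n$, called the architecture. Given a fitting rule $\Pi\colon\mathbb R^n\to\mathcal V$, one iterates $J_{t+1}=\Pi TJ_t$ or solves the PBE
$$J=\Pi TJ.\tag{1}$$

Even when $J^*\in\mathcal V$, least squares fitting can diverge [4, 19]. Several constructions avoid this. Gordon [11] showed that *averagers*, which include soft state aggregation [18], are always safe. Linear features can be used safely when a few *core states* span the others convexly [17, 19, 21]. Chandrashekar and Bhatnagar [5] took $\mathcal V$ to be the $(\min,+)$ span of a basis and proved
$$\|J-J^*\|_\infty\le\frac{2}{1-\alpha}\min_{v\in\mathcal V}\|v-J^*\|_\infty.\tag{2}$$
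Recent stable methods include [16, 20].

These results give sufficient conditions, and the classical counterexamples rule out particular fitting rules. They leave open whether some other architecture, fitted in some other way, could be safe and much smaller. The question at the end of [5], of which architecture suits a given problem, therefore calls for lower bounds against all architectures and all rules.

We prove such bounds. Prior knowledge is described by a class $\mathcal K$ containing $J^*$. A rule is *sound* if every solution of (1) is within $\delta$ of $J^*$, for every MDP with $J^*\in\mathcal K$. For fixed $\delta$ and horizon $H=1/(1-\alpha)$, our contributions are as follows.

1. **The optimal architecture for every class.** The least number of bits used by a sound rule is the entropy, at scale $\Theta(1/H)$, of a tropical hull $\widehat{\mathcal K}$ (Theorem 1). It can be exponentially larger than the entropy of $\mathcal K$.
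2. **A converse for averagers.** Let $\mathcal K$ be convex and symmetric, as for linear features or Sobolev and kernel balls. A sound rule of pseudo-dimension $k$ yields an aggregation with $k$ states that reproduces $\mathcal K$ within $\tilde O(H^{-1/2})$. It also yields $O(k^2\log(nH))$ core states that reproduce $\mathcal K$ within $O(H^{-1}\log\log n)$ (Theorem 2).
3. **A sharp threshold.** For affine value functions on $\{-1,1\}^d$, the required pseudo-dimension jumps from at most $d+1$ to $e^{\Omega(d)}$ as $\alpha$ crosses $1/2$ (Theorem 3). This applies to neural networks under any loss and any regularizer.
4. **Where $(\min,+)$ bases win.** For concave value functions in dimension $d$, a $(\min,+)$ basis of size $\Theta(H^{d/2})$ is optimal among all architectures, while aggregation needs $\Omega(H^d)$ states (Section 7).

The composed projection comes from [6, 1]. Akian, Gaubert and Vannucci [2] studied its range as the *ambitropical hull* and related it to Isbell's injective hull [14]. What we add is that soundness alone, with no monotonicity or continuity, forces an architecture to contain an approximate copy of this hull. Gordon [11] already built bad MDPs from rules that expand distances, and Lemma 4 follows that idea. Shariff and Szepesvári [17] ask whether small core sets are necessary for efficient planning. Corollary 3 shows that approximate ones are necessary for PBE methods, for every feature map.

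Sections 2 and 3 introduce fitting rules and the hull. Sections 4, 5 and 6 prove the three theorems. Section 7 contains examples and Section 8 concludes.

## 2 Discounted Reward MDPs and Fitting Rules

The state space is $S=\{1,\dots,n\}$ with $n\ge2$. The action set is finite and $0<\alpha<1$. The Bellman operator is
$$(TJ)(s)=\max_a\Big(g(s,a)+\alpha\sum_{s'}p_a(s,s')J(s')\Big).$$
Unlike [5], we let rewards depend on the action and we allow termination, so that $\sum_{s'}p_a(s,s')\le1$. The operator $T$ is an $\alpha$-contraction in the maximum norm $\|\cdot\|$.

Scalars are identified with constant vectors, and $\operatorname{sp}(f)=\max f-\min f$. A *class* is a nonempty set $\mathcal K\subset\mathbb R^n$ closed under adding constants. It is *normalized* if $\operatorname{sp}(f)\le1$ for all $f\in\mathcal K$.

**Definition 1.** A *rule* is any map $\Pi\colon\mathbb R^n\to\mathbb R^n$. Consider all MDPs with discount factor $\alpha$ and $J^*\in\mathcal K$. The rule is

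- *$(\alpha,\delta)$-sound* on $\mathcal K$ if, for each of them, every solution of (1) satisfies $\|J-J^*\|\le\delta$;
- *$(\alpha,\delta)$-convergent* on $\mathcal K$ if, for each of them and every $J_0$, $\limsup_t\|(\Pi T)^tJ_0-J^*\|\le\delta$.

Convergence implies soundness, and soundness does not even require (1) to have a solution. Our lower bounds assume only soundness, while our constructions are convergent. A rule may depend on $\mathcal K$, $\alpha$ and $\delta$, but it sees the MDP only through the target $TJ$.

**Definition 2.** The *size* of a rule is the number of vectors in its range, counted modulo constants. A rule of size $2^B$ thus stores $B$ bits and one offset. The *dimension* of a rule is the pseudo-dimension of its range, that is, the VC dimension of the sets $\{(s,\tau):v(s)>\tau\}$ with $v$ in the range.

By Sauer's lemma, a rule of dimension $k$ produces at most $(M+1)^k$ patterns on $M$ pairs $(s,\tau)$. A linear span of $k$ features has dimension at most $k$. A family with $W$ real parameters, evaluated with $t$ arithmetic operations and comparisons, has dimension $O(Wt)$ [10]. For a ReLU network with $W$ weights this is $O(W^2)$.

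**Lemma 1.** Suppose $\|\Pi u-f\|\le\|u-f\|+\eta$ for all $u\in\mathbb R^n$ and $f\in\mathcal K$. Then $\Pi$ is $(\alpha,\eta/(1-\alpha))$-convergent for every $\alpha$. This holds in particular if $\Pi$ is nonexpansive and $\|\Pi f-f\|\le\eta$ on $\mathcal K$.

**Proof:** Iterate the inequality $\|\Pi TJ-J^*\|\le\alpha\|J-J^*\|+\eta$. ∎

The next lemma extends our lower bounds to continuous incremental methods. The parameter $\theta$ may include momentum or an averaged target network.

**Lemma 2.** Let $\Theta$ be a nonempty compact convex subset of a Euclidean space, and let $G(\cdot,u)\colon\Theta\to\Theta$ be continuous for each $u\in\mathbb R^n$. Suppose that, whenever $J^*\in\mathcal K$, every equilibrium of $\theta\leftarrow G(\theta,TJ_\theta)$ satisfies $\|J_\theta-J^*\|\le\delta$. Then some $(\alpha,\delta)$-sound rule takes its values in $\{J_\theta:\theta\in\Theta\}$.

**Proof:** By Brouwer's theorem, $G(\cdot,u)$ has a fixed point $\theta(u)$. Set $\Pi u=J_{\theta(u)}$. If $J=\Pi TJ$, then $\theta(TJ)$ is an equilibrium whose value function is $J$. ∎

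## 3 Semimodules, Projections and the Hull

For a class $\mathcal K$, define componentwise
$$\Pi_+u=\inf\{h\in\mathcal K:h\ge u\},\qquad \Pi_-u=\sup\{\ell\in\mathcal K:\ell\le u\}.$$
These are the projections onto the $(\min,+)$ and $(\max,+)$ semimodules generated by $\mathcal K$.

**Definition 3.** Let $R=\Pi_-\Pi_+$. The *hull* of $\mathcal K$ is $\widehat{\mathcal K}=R(\mathbb R^n)$.

If $\mathcal K=\{\min_j(\phi_j+r_j):r\in\mathbb R^k\}$ is a $(\min,+)$ span, then $R=\Pi_+$ is the projection $\Pi_M$ of [5], and $\widehat{\mathcal K}=\mathcal K$. The following facts are known [2, 6].

**Lemma 3.** The map $R$ is monotone, commutes with adding constants, is nonexpansive and fixes $\mathcal K$ pointwise. Every $p\in\widehat{\mathcal K}$ satisfies
$$\Pi_-p=Rp=R\Pi_+p=p.$$
If $\mathcal K$ is normalized, so is $\widehat{\mathcal K}$.

**Proof:** By their definitions, $\Pi_\pm$ are monotone and idempotent, commute with constants, fix $\mathcal K$, and satisfy $\Pi_-u\le u\le\Pi_+u$. A monotone map that commutes with constants is nonexpansive.

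Let $p=\Pi_-\Pi_+u$. Then $\Pi_-p=p$, so $Rp\ge p$. From $p\le\Pi_+u$ we get $\Pi_+p\le\Pi_+u$, so $Rp\le p$. Also $R\Pi_+=R$. Finally, the inequalities $f(s)\le f(s')+1$ are preserved under suprema. ∎

We write $N(\mathcal X,\eta)$ for the least number of vectors such that every element of $\mathcal X$ is within $\eta$ of one of them plus a constant.

## 4 Sound Projected Bellman Equations

We first show that a sound rule nearly preserves every bound on its target that comes from $\mathcal K$.

**Lemma 4.** Let $\Pi$ be $(\alpha,\delta)$-sound on a class $\mathcal K$. For $u\in\mathbb R^n$ and $h\in\mathcal K$, put
$$\eta=(1-\alpha)\max\{\delta,\ \operatorname{sp}(h-u)/\alpha\}.$$
If $u\le h$, then $\Pi u\le h+\eta$. If $u\ge h$, then $\Pi u\ge h-\eta$.

**Proof:** Let $v=\Pi u$ and $L=\alpha\eta/(1-\alpha)$. Then $L\ge\operatorname{sp}(h-u)$ and $L+\eta=L/\alpha\ge\delta$. Shifting $h$ towards $u$ only strengthens the claim, so we may assume that $h$ and $u$ agree at some state.

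Suppose $u\le h$ and $v(y)>h(y)+\eta$ for some $y$. Put $f=h-L\in\mathcal K$. Then $f\le u\le f+L$ and $v(y)-f(y)>L/\alpha$. Consider
$$(TJ)(s)=\max\{f(s),\ u(s)+\alpha(J(y)-v(y))\}.$$
This is the Bellman operator of an MDP in which one action stops and the other moves to $y$. At $J=f$ the second term is below $u(s)-L\le f(s)$, so $J^*=f$. At $J=v$ we get $Tv=u$, so $v=\Pi Tv$. But $v(y)-J^*(y)>\delta$, contradicting soundness.

Suppose instead that $u\ge h$ and $v(y)<h(y)-\eta$. Put $f=h+L$. Then $f-L\le u\le f$ and $f(y)-v(y)>L/\alpha$. The operator
$$(TJ)(s)=\max\{u(s),\ f(s)+\alpha(J(y)-f(y))\}$$
satisfies $Tf=f$ and $Tv=u$, which gives the same contradiction. ∎

These operators depend on $J$ only through $J(y)$. If $\Pi$ commutes with constants, we may shift $u$ and $h$ so that $v(y)=J_0(y)$ for any prescribed $J_0$. The iteration from $J_0$ then reaches the bad solution in one step and stays there.

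From now on, except in Corollary 2, $\mathcal K$ is normalized and
$$\epsilon=(1-\alpha)\max\{\delta,\ 2/\alpha\}.$$
For a sound rule and any $u$ with $\operatorname{sp}(u)\le1$, Lemma 4 gives
$$\Pi_-u-\epsilon\le\Pi u\le\Pi_+u+\epsilon.\tag{3}$$

### 4.1 The least size of a sound rule

**Theorem 1.** For $\delta>0$, let $N^*$ be the least size of an $(\alpha,\delta)$-sound rule on $\mathcal K$. Then
$$N(\widehat{\mathcal K},\epsilon)\ \le\ N^*\ \le\ N\big(\widehat{\mathcal K},(1-\alpha)\delta\big).$$
The upper bound is attained by a convergent rule, namely $R$ followed by rounding.

The two bounds coincide when $\delta\ge2/\alpha$. For smaller $\delta$ the radii differ by the factor $2/(\alpha\delta)$, which depends on neither $n$ nor $\mathcal K$.

**Proof:** Let $\Pi$ be sound and $p\in\widehat{\mathcal K}$. Apply $R$ to (3) with $u=p$. By Lemma 3,
$$\|R\Pi p-p\|\le\epsilon.\tag{4}$$
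So $R$ maps the range of $\Pi$ to an $\epsilon$-cover of $\widehat{\mathcal K}$. Since $R$ commutes with constants, the lower bound follows.

For the upper bound, fix a smallest cover of $\widehat{\mathcal K}$ of radius $\eta=(1-\alpha)\delta$. Let $\Pi u$ be a shifted element of the cover within $\eta$ of $Ru$. For $f\in\mathcal K$,
$$\|\Pi u-f\|\le\eta+\|Ru-Rf\|\le\eta+\|u-f\|,$$
and Lemma 1 applies. ∎

Real-valued parameters save at most a logarithmic factor.

**Corollary 1.** If $\epsilon\le1$ and some $(\alpha,\delta)$-sound rule has dimension at most $k$, then $N(\widehat{\mathcal K},2\epsilon)\le(6n/\epsilon)^k$.

**Proof:** Let $p\in\widehat{\mathcal K}$ with $\min p=0$. Any $h\in\mathcal K$ with $\min h=1$ satisfies $p\le h\le2$. So (3) gives $-\epsilon\le\Pi p\le2+\epsilon$. This interval contains at most $5/\epsilon$ multiples of $\epsilon$. With these as thresholds at every state, the vectors $\Pi p$ produce at most $(6n/\epsilon)^k$ patterns. Two vectors with the same pattern are within $\epsilon$ of each other. Choose one for each pattern, apply $R$, and use (4). ∎

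Lemma 4 also identifies the architectures that need no enlargement. They are the closed ambitropical cones of [2].

**Corollary 2.** Let $\mathcal K$ be a closed class, not necessarily normalized. There is, for every $\alpha$, an $(\alpha,0)$-sound rule with values in $\mathcal K$ if and only if $\widehat{\mathcal K}=\mathcal K$. In that case, for every MDP, $J=RTJ$ has a unique solution, and it satisfies (2) with $\mathcal V=\mathcal K$.

**Proof:** Suppose such rules exist, and apply them to $w=\Pi_+u$. By Lemma 4 the results stay bounded as $\alpha\to1$, and a limit point $v\in\mathcal K$ satisfies $\Pi_-w\le v\le\Pi_+w=w$. Since $v\in\mathcal K$ and $v\le w$, we also have $v\le\Pi_-w$. Hence $Ru=v\in\mathcal K$.

Conversely, $RT$ is an $\alpha$-contraction. Its fixed point satisfies $(1-\alpha)\|J-J^*\|\le\|RJ^*-J^*\|\le2\|v-J^*\|$ for every $v\in\mathcal K$. ∎

### 4.2 A lower bound on the dimension

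**Lemma 5.** Suppose that $\ell_i,h_i\in\mathcal K$ and $s_i\in S$, for $i=1,\dots,m$, satisfy
$$\ell_i\le h_j\ \ (i\ne j),\qquad \ell_i(s_i)>h_i(s_i)+2\epsilon.$$
Then every $(\alpha,\delta)$-sound rule has dimension at least $m$.

**Proof:** Let $\tau_i=(\ell_i(s_i)+h_i(s_i))/2$. For $I\subset\{1,\dots,m\}$ take $u=\max_{i\in I}\ell_i$, or $u=\min_jh_j$ if $I$ is empty. Then $\operatorname{sp}(u)\le1$, with $u\ge\ell_i$ for $i\in I$ and $u\le h_j$ for $j\notin I$. By (3), $(\Pi u)(s_i)>\tau_i$ exactly when $i\in I$. ∎

## 5 Convex Symmetric Classes and State Aggregation

An *aggregation with $m$ states* is a rule $u\mapsto UWu$, where $W\in\mathbb R^{m\times n}$ and $U\in\mathbb R^{n\times m}$ have probability vectors as rows. It is an averager of dimension at most $m$. If the rows of $W$ are point masses, we call their locations *core states*.

The *error* of an aggregation is $\sup_{f\in\mathcal K}\|UWf-f\|$. By Lemma 1, error $\Delta$ gives convergence to within $\delta$ at all horizons up to $\delta/\Delta$.

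**Assumption 1.** The normalized class $\mathcal K$ is convex and $\mathcal K=-\mathcal K$. Some $(\alpha,\delta)$-sound rule on $\mathcal K$ has dimension at most $k$, where $k\ge1$.

This assumption holds throughout the section. Put
$$q=\lceil\log_2(2\log_2n)\rceil,\qquad \mathcal K_0=\{f\in\mathcal K:\min f=0\}\subset[0,1]^n.$$
Call $f,f'\in\mathcal K_0$ *compatible* if $\min(f+f')\le2\epsilon$.

**Lemma 6.** Any list of $k+1$ members of $\mathcal K_0$ contains two that are compatible.

**Proof:** Otherwise $\gamma=\min_{i\ne j}\min(f_i+f_j)>2\epsilon$. Take $h_i=f_i-\gamma/2$ and $\ell_i=-h_i$, and let $s_i$ minimize $f_i$. Lemma 5 gives dimension at least $k+1$. ∎

### 5.1 A distribution that meets every cap

The *cap* of $f\in\mathcal K_0$ is $C(f)=\{s:f(s)\le2q\epsilon\}$. We pass from pairwise compatibility to a fractional hitting set for the caps, following the plan of Alon and Kleitman [3]. In place of a Helly theorem we use dyadic averaging, familiar from the theory of approximately convex functions begun in [13]. This avoids any dependence on the linear dimension of $\mathcal K$.

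**Lemma 7.** There is a distribution $\nu$ on $S$ with $\nu(C(f))\ge1/(12k)$ for all $f\in\mathcal K_0$.

**Proof:** Let $r=2^q\ge2\log_2n$. We first show that, for any list of $kr$ members of $\mathcal K_0$, some state lies in at least $r/2$ of their caps.

A *group of level $j$* consists of $2^j$ entries of the list whose average has minimum at most $j\epsilon$. Each entry is a group of level $0$. Among any $k+1$ disjoint groups of level $j$, Lemma 6 finds two whose averages $F,F'\in\mathcal K$ satisfy
$$\min(F+F')\le\min F+\min F'+2\epsilon.$$
Their union is a group of level $j+1$. Merge until at most $k$ groups of level $j$ remain. If $N_j$ groups of level $j$ are formed, then $N_{j+1}\ge(N_j-k)/2$. Hence $N_q+k\ge(kr+k)/r>k$, and a group of level $q$ exists. At some state its $r$ nonnegative entries average at most $q\epsilon$, so at least $r/2$ of them are at most $2q\epsilon$ there.

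There are finitely many distinct caps. If the lemma fails, the minimax theorem gives a distribution on caps that covers each state with probability less than $1/(12k)$. Draw $kr$ caps independently from it. The probability that some state lies in at least $r/2$ of them is at most
$$n\binom{kr}{r/2}(12k)^{-r/2}\le n\,(e/6)^{r/2}<n\,2^{-r/2}\le1.$$
This contradicts the first part. ∎

### 5.2 Finding the aggregate states

Sampling from $\nu$ costs a factor equal to the entropy of $\mathcal K$. To obtain only $k$ aggregate states, we look for functions whose compatible partners are all small under one common distribution. These play the role of Macbeath regions in cap covering [8], and we find them with an exponential weights potential [9]. Put
$$t=q+\Big\lceil\tfrac12\sqrt{\ln(12k)/\epsilon}\,\Big\rceil.$$

**Definition 4.** A function $b\in\mathcal K_0$ is *anchored* if there is a probability vector $w$, its *anchor*, such that $w^\top f'\le16t\epsilon$ for every $f'\in\mathcal K_0$ compatible with $b$.

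**Lemma 8.** For every $f\in\mathcal K_0$ there is an anchored $b$ with $f\le2b+4t\epsilon$.

**Proof:** For a sum $F$ of at most $2t$ members of $\mathcal K_0$, define
$$b_F=\frac{F-\min F}{2t},\qquad w_F(s)\propto\nu(s)e^{-F(s)},\qquad \Psi(F)=\min F+\ln\sum_s\nu(s)e^{-F(s)}.$$
Since $\mathcal K$ is convex and contains $0$, we have $b_F\in\mathcal K_0$. On $C(b_F)$ we have $F-\min F\le4tq\epsilon$. Lemma 7 and the choice of $t$ give
$$0\ge\Psi(F)\ge-\ln(12k)-4tq\epsilon\ge-4t^2\epsilon.\tag{5}$$

Start with $F=tf$. While some $f'\in\mathcal K_0$ is compatible with $b_F$ and has $w_F^\top f'>16t\epsilon$, replace $F$ by $F+f'$.

Consider one such step. At some state $s$ we have $b_F(s)+f'(s)\le2\epsilon$, and therefore
$$F(s)+f'(s)\le\min F+2t\,(b_F(s)+f'(s))\le\min F+4t\epsilon.$$
So $\min F$ grows by at most $4t\epsilon$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the logarithm in $\Psi$ changes by at most $\ln(1-w_F^\top f'/2)<-8t\epsilon$. Thus $\Psi$ drops by more than $4t\epsilon$.

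By (5), the procedure stops after fewer than $t$ steps. At that point $b_F$ is anchored by $w_F$, and $\min F\le4t^2\epsilon$. Finally, $tf\le F=2t\,b_F+\min F$. ∎

**Lemma 9.** Let $w_1,\dots,w_m$ be probability vectors with $\min_iw_i^\top f\le\Delta$ for all $f\in\mathcal K_0$. Then they are the rows of $W$ in an aggregation of error at most $\Delta$.

**Proof:** Fix a state $s$. Every $f\in\mathcal K$ satisfies $\min_i(w_i^\top f-f(s))\le\Delta$. The class $\mathcal K$ is convex and the simplex is compact. So the minimax theorem gives a probability vector $U(s,\cdot)$ with
$$\sum_iU(s,i)\,w_i^\top f-f(s)\le\Delta\quad\text{for all }f\in\mathcal K.$$
Replacing $f$ by $-f$ bounds the absolute value. ∎

We can now state the converse to Gordon's theorem.

**Theorem 2.** Under Assumption 1, both of the following exist.

1. An aggregation with at most $k$ states and error at most
$$18\sqrt{\epsilon\ln(12k)}+36(q+1)\epsilon.$$
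2. An aggregation with at most $\lceil12k\ln(2N)\rceil$ core states and error at most $(2q+8)\epsilon$, where $N=N(\mathcal K,2\epsilon)$. For $\epsilon\le1$ this is $O(k^2\ln(n/\epsilon))$ core states.

**Proof:** (1) Choose a maximal family $b_1,\dots,b_m$ of pairwise incompatible anchored functions, with anchors $w_i$. Lemma 6 gives $m\le k$. Given $f\in\mathcal K_0$, take $b$ from Lemma 8. Every function is compatible with itself, so by maximality $b$ is compatible with some $b_i$. Then
$$w_i^\top f\le2w_i^\top b+4t\epsilon\le36t\epsilon.$$
Apply Lemma 9 and substitute the value of $t$.

(2) From a $2\epsilon$-cover choose $N$ representatives in $\mathcal K_0$, so that every member of $\mathcal K$ is within $4\epsilon$ of a shifted representative. Draw $\lceil12k\ln(2N)\rceil$ states independently from $\nu$. By Lemma 7, with probability at least $1/2$ the sample meets the caps of all the representatives. For such a sample, every $f\in\mathcal K_0$ is at most $2q\epsilon+8\epsilon$ at some sampled state. Apply Lemma 9 to the corresponding point masses. The last claim follows from Corollary 1, since $\mathcal K\subset\widehat{\mathcal K}$. ∎

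For fixed $\delta$, whatever any rule of dimension $k$ guarantees at horizon $H$ is therefore achieved by $O(k^2\log(nH))$ core states at horizon $\Omega(H/\log\log n)$.

**Corollary 3.** Let $\Phi$ be any $n\times d$ feature matrix, let $\mathcal K=\{\Phi\theta+c:\operatorname{sp}(\Phi\theta)\le1\}$, and let $\epsilon\le1$. If some rule of dimension $k$ is $(\alpha,\delta)$-sound on $\mathcal K$, then $O(kd\ln(2/\epsilon))$ core states achieve error $(2q+8)\epsilon$.

**Proof:** Modulo constants, $\mathcal K$ is a ball of radius $1/2$ in a normed space of dimension at most $d$. Comparing volumes gives $N(\mathcal K,2\epsilon)\le(1+1/(2\epsilon))^d$. ∎

## 6 A Sharp Threshold for Affine Value Functions

Let $S=\{-1,1\}^d$, and let $\mathcal K$ consist of the functions $s\mapsto c+\theta^\top s$ with $\|\theta\|_1\le1/2$. The lower bound below uses nearly orthogonal vectors, as does the sample complexity bound of [7].

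**Theorem 3.**

1. If $\alpha<1/2$, some rule of dimension at most $d+1$ is $(\alpha,0)$-convergent on $\mathcal K$.
2. Let $\alpha=1/2+\rho$ with $\rho>0$, and let $m=\lfloor e^{\rho^2d/4}\rfloor$. Every $(\alpha,1/3)$-sound rule on $\mathcal K$ has size at least $2^m$ and dimension at least $m/\log_2(14m/\rho)$.

**Proof:** (1) Let $\Pi u$ be a nearest point of $\mathcal K$ in the maximum norm. Then $\|\Pi u-J^*\|\le2\|u-J^*\|$, so the error shrinks by the factor $2\alpha$ at each iteration.

(2) Two independent uniform states satisfy $|y^\top y'|>\rho d$ with probability at most $2e^{-\rho^2d/2}$, by Hoeffding's inequality [12]. A union bound gives $y_1,\dots,y_m\in S$ with $|y_i^\top y_j|\le\rho d$ for $i\ne j$. Put $\beta=(1+\rho)/(2\alpha)$, so that $3/4\le\beta\le1-\rho/2$.

Fix $\sigma\in\{-1,1\}^m$ and let $f_i(s)=\sigma_iy_i^\top s/(2d)$. For $i\ne j$,
$$\|f_i-f_j\|=\frac{d-\sigma_i\sigma_jy_i^\top y_j}{2d}\le\alpha\beta.$$
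Hence $u=(\max_if_i+\min_if_i)/2$ is within $\alpha\beta/2$ of every $f_i$. Let $v_\sigma=\Pi u$. We claim that
$$\sigma_i\big(v_\sigma(y_i)-v_\sigma(-y_i)\big)>\rho/2\quad\text{for all }i.\tag{6}$$

Suppose (6) fails at $i$. Put $z=\sigma_iy_i$ and $\xi=v_\sigma-f_i$. Since $f_i(\pm z)=\pm1/2$, we have $\xi(-z)-\xi(z)\ge\beta$. Let $\bar\xi=(\xi(z)+\xi(-z))/2$. As $\|u-f_i\|\le\alpha\beta/2$, there is a stochastic matrix $P$, with rows supported on $\{z,-z\}$, such that
$$u-f_i=\alpha(P\xi-\bar\xi).$$
Set $c=-\alpha\bar\xi/(1-\alpha)$, and give this Markov chain the reward $(I-\alpha P)(f_i+c)$. Its value function is $J^*=f_i+c\in\mathcal K$, and
$$Tv_\sigma=f_i+c+\alpha(P\xi-c)=u.$$
So $v_\sigma$ solves the PBE. But $\|v_\sigma-J^*\|\ge\operatorname{sp}(\xi)/2\ge3/8$, contradicting soundness. This proves (6).

By (6), the $2^m$ vectors $v_\sigma$ are distinct modulo constants, which gives the bound on the size.

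Lemma 4 with the constants $h=\pm1/2$ gives $\|v_\sigma\|\le3/2$. At the states $\pm y_i$, take as thresholds the multiples of $\rho/2$ in $[-3/2,3/2]$. This gives at most $13m/\rho$ pairs. By (6), the pattern of $v_\sigma$ on these pairs determines $\sigma$. If the dimension is $k$, Sauer's lemma gives $2^m\le(14m/\rho)^k$. ∎

So for any fixed $\alpha>1/2$, a ReLU network needs $e^{\Omega(d)}$ weights before any rule for fitting it can be sound, although $J^*$ has only $d+1$ parameters. The bound on the size uses neither control nor termination.

## 7 Examples

Theorem 2 limits what a $(\min,+)$ basis can gain over aggregation on convex symmetric classes. On other classes the gain can be large.

We use the fact that the $(\min,+)$ span of $\phi_1,\dots,\phi_k$ has dimension at most $k$. To see this, let the pairs $(s_i,\tau_i)$ be shattered. For each $i$, choose weights $r^i$ whose function is at most the threshold at pair $i$ only, and let column $j(i)$ attain the minimum at $s_i$. For $i'\ne i$ we get $r^i_{j(i)}<r^{i'}_{j(i)}$. Exchanging $i$ and $i'$ shows that $j(i)\ne j(i')$.

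### 7.1 Concave value functions

Let $B\subset\mathbb R^d$ be the Euclidean ball of radius $1/2$ about the origin. Let $\epsilon\le1$, and let $S$ be a finite $\epsilon$-dense subset of $B$. Let $\mathcal K$ consist of the restrictions to $S$ of concave $1$-Lipschitz functions on $B$.

*A $(\min,+)$ basis.* We use the standard quadratic basis [1, 15]. Let $\eta=(1-\alpha)\delta>0$, and let $\phi_j(x)=|x-c_j|^2$. Here the $c_j$ form a $\sqrt\eta$-net of the unit ball with at most $(9/\eta)^{d/2}$ points.

Given $f\in\mathcal K$ and $s\in S$, take a supergradient $p$ at $s$ with $|p|\le1$. Choose $j$ so that $\zeta=s-p/2-c_j$ has $|\zeta|^2\le\eta$. Then
$$\phi_j(x)-\phi_j(s)=p^\top(x-s)+|x-s+\zeta|^2-|\zeta|^2\ge f(x)-f(s)-\eta.$$
Thus $f\le\Pi_Mf\le f+\eta$, and $\Pi_M$ is $(\alpha,\delta)$-convergent by Lemma 1.

*All architectures.* A maximal $5\sqrt\epsilon$-separated set $\{s_i\}\subset S$ is $6\sqrt\epsilon$-dense in $B$, so it has at least $(144\epsilon)^{-d/2}$ points. The functions
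$$h_i(x)=\tfrac14\big(|x-s_i|^2-|x|^2\big),\qquad \ell_i(x)=3\epsilon-\tfrac14\big(|x-s_i|^2+|x|^2\big)$$
belong to $\mathcal K$. For $i\ne j$ we have $h_j-\ell_i\ge|s_i-s_j|^2/8-3\epsilon>0$, while $\ell_i(s_i)-h_i(s_i)=3\epsilon$. By Lemma 5, every sound rule has dimension at least $(144\epsilon)^{-d/2}$.

*Aggregation.* Apply (3) to $f(x)=-|x-s|$ at the state $s$. Some row of $W$ then has its barycenter within $\epsilon$ of $s$. The barycenters are therefore $2\epsilon$-dense in $B$, so a sound aggregation has at least $(4\epsilon)^{-d}$ states.

For fixed $d$ and $\delta$, the least dimension is thus $\Theta(H^{d/2})$. A $(\min,+)$ basis attains it, while aggregation needs $\Omega(H^d)$ states. Gaubert, McEneaney and Qu [15] obtained the exponent $d/2$ for approximation from a quadratic dictionary as the error tends to zero. Here it holds for every architecture, at fixed error, as the horizon grows.

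### 7.2 An exponential gap

Let $k$ be even, and let the states be the $k/2$-element subsets of $\{1,\dots,k\}$. Let $\phi_j(s)$ equal $1$ if $j\in s$ and $0$ otherwise, and let $\mathcal K$ be the $(\min,+)$ span of the $\phi_j$. Then $\Pi_M$ has dimension at most $k$ and is $(\alpha,0)$-convergent for every $\alpha$.

The class contains $\min_{j\in s}\phi_j$, which is the indicator of the state $s$. By (3), a sound aggregation has $(UW)(s,s)\ge1-\epsilon$ for every $s$. Since $WU$ is a stochastic matrix, the number of aggregate states is at least
$$\operatorname{tr}(WU)=\operatorname{tr}(UW)\ge(1-\epsilon)\binom{k}{k/2}.$$

## 8 Conclusion

Storing a value function from $\mathcal K$ costs the entropy of $\mathcal K$. Finding it through a PBE costs the entropy of $\widehat{\mathcal K}$ at a scale of order $1-\alpha$, and composed $(\min,+)$ and $(\max,+)$ projections attain this cost. On convex symmetric classes, no architecture improves on state aggregation by more than the factors in Theorem 2. On other classes, $(\min,+)$ bases can be exponentially smaller.

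These results concern size, and we do not claim that the optimal rules can be computed efficiently. The lower bounds are worst case over MDPs that may terminate. They do not cover methods that use the transitions beyond the target $TJ$, such as on-policy weighting, residual minimization or approximate linear programming.

Two questions remain open. The first is whether $k$ aggregate states always achieve error $\epsilon$ up to logarithmic factors, which would combine the two parts of Theorem 2. The second is what replaces the hull when termination is excluded.
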